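# A Best Possible Revenue Guarantee for Dynamic Vehicle Allocation with Independent Loads

Claude

*Autonomous unpublished manuscript*

**Abstract:** A fleet of indivisible vehicles is routed over many periods through an acyclic network. The links offer independent random numbers of loads, and a vehicle may also cross any link empty. We construct policies whose expected profit is at least $1-1/e$ times the expected revenue of any other policy, less that policy's expected travel cost. The constant does not depend on the horizon, the fleet or the network. The policy is found in polynomial time when the loads occur independently one by one, each is announced in the period in which it moves, and a vehicle can carry only one load per period. For arbitrary finite distributions and arbitrary advance notice, the guarantee is reached up to a prescribed small error in randomized quasi-polynomial time. With zero travel costs these guarantees are approximation ratios. No larger constant can be reached in polynomial or quasi-polynomial time, even with two periods, unless NP has randomized algorithms of that speed.

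## 1 Introduction

In the dynamic vehicle allocation problem (see Powell [17]), a carrier repeatedly decides which loads to accept and where to send its empty vehicles. Each decision fixes the vehicle supplies from which later, still unknown, demand must be served. The result is a multistage stochastic integer program whose stages are network flow problems with random link capacities.

Work on this problem has relied on bounds. Frantzeskakis and Powell [9] and Cheung and Powell [5] approximate the future costs by backward recursion. Donohue and Birge [6] bound the expected cost of a single stage by moving the capacities of all links at a node up and down together. Their bound takes a number of evaluations exponential in the number of nodes, and its accuracy is assessed by experiment.

General methods have guarantees, but they scale poorly here. Sampling methods take polynomial time when the number of stages is fixed (see Swamy and Shmoys [19]). Cutting plane methods can have iteration bounds polynomial in the horizon (see Lan [13], Leclère [14]). Those results concern continuous decisions, and the standard bounds are exponential in the state dimension, which here is the number of locations.

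Performance ratios are known for neighboring models. Banerjee, Freund and Lykouris [2] treat shared vehicle systems in steady state, with a ratio that depends on the number of vehicles per station. In online stochastic matching, requests arrive one at a time and the servers do not move. Papadimitriou, Pollner, Saberi and Wajc [16] studied that model against the best nonanticipative policy, and the ratios $1-1/e$ and $0.678$ were later obtained in [3] and [4]. We know of no published constant guarantee for vehicle allocation over an arbitrary horizon, fleet and network.

In this paper, such a guarantee is proved with the best possible constant. Let $\alpha=1-1/e$, and let $R(\pi)$ and $C(\pi)$ be the expected revenue and travel cost of a policy $\pi$. Assuming that every link can be crossed empty, we seek one policy whose expected profit is at least

$$\alpha R(\pi)-C(\pi)\qquad\text{for every policy }\pi. \tag{1}$$

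Guarantees of this form appear in Sviridenko, Vondrák and Ward [18].

Section 2 formulates the problem. Section 3 attains (1) in polynomial time for independent single loads, with no advance notice and one load per vehicle per period. Section 4 allows any independent finite distributions, any advance notice and any number of loads per period. It attains (1), up to a prescribed error, in randomized quasi-polynomial time. Section 5 shows that exceeding $\alpha$ is NP-hard with two periods. Thus, for zero travel costs and quasi-polynomial time, the problem with an arbitrary horizon has the same approximation threshold as the problem with two periods.

Two ideas are borrowed. The inequalities (4) below, their realization by random lists, and the use of simulated answers come from the work of Gamlath, Kale and Svensson [10] on matching with edge queries. Here they keep the vehicles exactly independent, so that the loss does not compound over the periods. Section 4 uses polynomial decision rules (see Bampou and Kuhn [1]), together with the principle that noise-stable functions are close to polynomials of low degree (see [12], [15]).

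## 2 Formulation of the Dynamic Vehicle Allocation Problem

Consider an acyclic directed network with a set $\mathcal A$ of $m$ links and one sink. Every other node $v$ has an outgoing link and a period $t(v)\in\{1,\dots,T\}$. The sink has period $T+1$. Each link $a=(u,v)$ satisfies $t(u)\le t(v)$ and belongs to period $t(a)=t(u)$. There are $K$ vehicles, of which $b_v$ start at the non-sink node $v$, and each follows a path to the sink.

Link $a$ has a travel cost $c_a$ per vehicle, a revenue $r_a\ge0$ per load, and a random number $\Phi_a\in\{0,1,2,\dots\}$ of loads, called its *capacity*. Any number of vehicles may cross the link. If $X_a$ do so, then $\min(X_a,\Phi_a)$ of them are loaded.

The randomness consists of independent variables $\xi_1,\dots,\xi_n$ with explicitly listed finite distributions. The variable $\xi_i$ is announced at the start of period $\tau_i$. Each $\Phi_a$ is a listed function of one variable $\xi_{i(a)}$, with $\tau_{i(a)}\le t(a)$. Several links may share a variable, so independent capacities are a special case.

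A *policy* $\pi$ chooses the moves along the links of period $t$ using the announcements of periods $1,\dots,t$ and its own random choices. Put

$$R(\pi)=E\sum_{a}r_a\min(X_a,\Phi_a),\qquad C(\pi)=E\sum_a c_aX_a,\qquad z^*=\max_\pi\,[R(\pi)-C(\pi)].$$

In [6], a loaded link with revenue $r$ runs parallel to an uncapacitated empty link with cost $c$. That pair is one link here, with $c_a=c$ and $r_a=r+c$. When $T=1$, the number $-z^*$ is the expected network recourse function of the vehicle allocation problem in [6].

All data are rational, and $N$ denotes the length of the input with $K$ written in unary. Running times include both computing a policy and executing it.

## 3 Bounds for Independent Single Loads

This section makes three assumptions.

- **(A1)** The capacities are independent, and $\Phi_a$ is announced in period $t(a)$.
- **(A2)** No path contains two links of the same period on which loads can occur.
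- **(A3)** Each link has a list of potential loads. Load $j$ is present with probability $p_j>0$, independently of all others, and $\Phi_a$ counts the loads present on $a$.

Under (A2), a vehicle may still drive empty to a pickup point within a period. Vehicles at different nodes can therefore compete for one load. We may suppose that a policy sees which loads are present, since it can sample this information from its conditional distribution given the totals. Let $J_t$ be the set of potential loads of period $t$, and let $r_j$ be the revenue of load $j$.

A *move* from $v$ to $w$ is a path of links of period $t(v)$ that ends at a node $w$ of a later period. For $j\in J_{t(v)}$, let $c(v,j,w)$ be the least cost of such a move through the link of $j$. Let $c(v,0,w)$ be the least cost of any such move. These costs are shortest path lengths in an acyclic network.

Introduce a variable $y(v,j,w)\ge0$ whenever the move exists, and write

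$$y_{vj}=\sum_w y(v,j,w),\qquad x_v=\sum_{j\in J_{t(v)}\cup\{0\}}y_{vj},\qquad y_j=\sum_v y_{vj}.$$

For $\gamma\ge0$, let $L(\gamma)$ be the maximum of

$$\gamma\sum_{j\ne0}r_jy_j-\sum_{v,j,w}c(v,j,w)\,y(v,j,w)$$

subject to

$$x_v=b_v+\sum_{u,j}y(u,j,v)\qquad\text{for every non-sink node }v, \tag{2}$$

$$y_j\le p_j\qquad\text{for every load }j, \tag{3}$$

$$\sum_{j\in A}y_{vj}\le x_v\Big(1-\prod_{j\in A}(1-p_j)\Big)\qquad\text{for every non-sink }v\text{ and }A\subseteq J_{t(v)}. \tag{4}$$

The function $A\mapsto1-\prod_{j\in A}(1-p_j)$ is nondecreasing and submodular. Hence (4) can be separated by submodular minimization, and the program can be solved in polynomial time (see [11]).

**Claim 3.1** *For every policy $\pi$, $L(\gamma)\ge\gamma R(\pi)-C(\pi)$.*

**Proof:** On each link, assign $\min(X_a,\Phi_a)$ of the vehicles to distinct loads that are present. By (A2), no vehicle receives two loads in one period. Let $y(v,j,w)$ be the expected number of vehicles that begin period $t(v)$ at $v$, carry $j$, and end that period at $w$. Here $j=0$ means that no load is carried.

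This vector has revenue $R(\pi)$ and cost at most $C(\pi)$, and it satisfies (2) and (3). Let $Y_v$ be the number of vehicles that begin period $t(v)$ at $v$. The number of them that carry a load in $A$ is at most

$$Y_v\cdot\mathbf 1\{\text{some load in }A\text{ is present}\}.$$

The two factors are independent by (A1). Taking expectations gives (4). □

Next, a feasible $y$ is turned into a policy. The difficulty is that vehicles which react to the same loads become dependent, and this dependence is carried into later periods. To prevent it, the true state of each load is shown to only one vehicle. The others are given simulated answers.

Fix $v$ with $x_v>0$. By (4), the vector $(y_{vj}/x_v)_{j\in J_{t(v)}}$ lies in a polymatroid. By Edmonds' theorem [7], every vertex of this polymatroid is given by a possibly empty list $(j_1,\dots,j_s)$ of distinct loads. Its coordinate $j_l$ is

$$p_{j_l}\prod_{h<l}(1-p_{j_h}),$$

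and its other coordinates are zero. This is the probability that $j_l$ is the first load present in the list.

A representation of our vector as a convex combination of vertices can be computed in polynomial time [11]. We thus have a random list for node $v$ whose first present load is $j$ with probability $y_{vj}/x_v$. With the remaining probability $y_{v0}/x_v$, none of its loads is present.

**Definition:** In each period, the *list policy* for $y$ treats the vehicles that are due to move one at a time. A vehicle at $v$ proceeds as follows.

1. It draws a list for $v$ and inspects its loads in order, stopping at the first answer "present."
2. If no vehicle has inspected load $j$ before, the answer is the true state of $j$. Otherwise the answer is "present" with probability $p_j$, by a fresh coin toss.
3. Let $j$ be the load at which it stopped, or $0$ if there is none. It draws $w$ with probability $y(v,j,w)/y_{vj}$ and makes the cheapest move of type $(v,j,w)$. It makes this move even if the answer was simulated.

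**Claim 3.2** *For any feasible $y$, the list policy has expected cost $\sum c(v,j,w)y(v,j,w)$ and expected revenue at least $\alpha\sum_{j\neq0} r_jy_j$.*

**Proof:** An inspection of $j$ reads either a load that has not been read before or a fresh coin. In both cases, given all earlier answers, lists and moves, the answer is "present" with probability $p_j$. The complete record of lists, answers and moves therefore has the same distribution as in a system where every answer is a fresh coin.

In that system the vehicles do not interact. Their records are thus mutually independent over the whole horizon.

A vehicle at $v$ makes a move of type $(v,j,w)$ with probability $y(v,j,w)/x_v$. By (2) and induction on the period, the expected number of such moves is $y(v,j,w)$. In particular, no vehicle begins a period at a node with $x_v=0$. This proves the statement about cost.

Let $s_{kj}$ be the probability that vehicle $k$ inspects load $j$. That vehicle stops at $j$ with probability $p_js_{kj}$. Hence, by (3),

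$$\sum_k s_{kj}=y_j/p_j\le1 .$$

Call $j$ *served* if it is inspected and its first inspection is answered "present." Served loads are really present, and the served loads of a link belong to distinct vehicles that cross it. The revenue is therefore at least the total revenue of the served loads. By the independence of the vehicles,

$$\Pr\{j\text{ is served}\}=p_j\Big(1-\prod_k(1-s_{kj})\Big)\ge p_j\big(1-e^{-y_j/p_j}\big)\ge\alpha y_j .$$

The last step uses $1-e^{-s}\ge\alpha s$ for $0\le s\le1$. □

Applying Claim 3.2 to an optimal solution for $L(\alpha)$, and then using Claim 3.1, gives the first main result.

**Theorem 3.1** *Assume (A1)–(A3). In polynomial time one can find a randomized policy whose expected profit is at least $\alpha R(\pi)-C(\pi)$ for every policy $\pi$. Moreover,*

$$L(\alpha)\le z^*\le L(1).$$

*If the travel costs are zero, then $L(\alpha)=\alpha L(1)$ and the policy earns at least $\alpha z^*$.*

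At the price of a smaller constant, (A3) can be replaced by a moment condition.

**Proposition 3.1** *Assume (A1) and (A2). Let $\mu_a=E\Phi_a$, and suppose that $E\Phi_a^2\le\kappa(\mu_a+\mu_a^2)$ for every link, where $\kappa\ge1$. In polynomial time one can find a randomized policy whose expected profit is at least $\frac{\alpha}{12\kappa}R(\pi)-C(\pi)$ for every policy $\pi$.*

**Proof:** We build a surrogate problem that satisfies (A3).

If $0<\mu_a\le2$, give the link one potential load with revenue $r_a$, present when $\Phi_a\ge1$. By the Cauchy–Schwarz inequality, its probability is at least $\mu_a^2/E\Phi_a^2\ge\mu_a/(3\kappa)$.

If $\mu_a>2$, give the link $\lceil\mu_a/2\rceil$ certain loads, each with revenue $r_a/(6\kappa)$. The Paley–Zygmund inequality gives

$$\Pr\{\Phi_a\ge\lceil\mu_a/2\rceil\}\ge\frac{\mu_a^2}{4E\Phi_a^2}\ge\frac1{6\kappa}.$$

A surrogate policy does not look at these latter capacities, so its flows are independent of them. Its true expected revenue is therefore at least its surrogate revenue.

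Now take a policy $\pi$ for the original problem and form $y$ as in Claim 3.1, with one change. A loaded move on a link of the first kind is counted as loaded with probability $1/(3\kappa)$. A loaded move on a link of the second kind is counted as loaded with probability $1/2$, and is assigned to one of the certain loads uniformly at random. All other moves receive the label $0$.

Then (2) and (3) hold. Inequality (4) is trivial if $A$ contains a certain load, and otherwise follows as before. This $y$ has surrogate revenue at least $R(\pi)/(12\kappa)$ and cost at most $C(\pi)$. Apply Claim 3.2 to an optimal solution of the surrogate program $L(\alpha)$. □

## 4 Bound for Arbitrary Independent Capacities

We now drop (A1)–(A3) and return to the full model of Section 2. The vehicles can no longer be kept independent. For example, if one of many links turns out to offer $K$ loads, the whole fleet should cross it together. A good policy may then have to remember that event in order to spread the fleet out again.

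The argument has three steps. First, any policy is averaged over a slightly corrupted copy of the announcements. This preserves flow conservation and loses little revenue, however long the horizon. Second, the averaged flow is shown to be very close to a sum of terms that each depend on few announcements. Third, such a sum is turned into a policy for indivisible vehicles, even though it may have negative entries.

The orthogonal decomposition of a function of independent variables is needed (see [15, Chapter 8]). Let $E_i$ denote averaging over $\xi_i$. For $S\subseteq\{1,\dots,n\}$, put

$$h_S=\prod_{i\in S}(I-E_i)\prod_{i\notin S}E_i\,h .$$

Then $h=\sum_Sh_S$, the terms are orthogonal in $L^2$, and $h_S$ depends only on $\xi_S=(\xi_i)_{i\in S}$. The definition shows that $|h_S|\le2^{|S|}\max|h|$. It also shows that $h_S=0$ if $S$ contains a variable on which $h$ does not depend. For $0\le\rho\le1$, the *noise operator* is

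$$U_\rho h=\prod_{i}\big(\rho I+(1-\rho)E_i\big)h=\sum_S\rho^{|S|}h_S .$$

It preserves nonnegativity and expectations.

A vector in $\mathbb R^{\mathcal A}$ is said to *conserve $b$* if its outflow minus its inflow is $b_v$ at every non-sink node $v$.

**Definition:** A *rule of order $d$* is a vector of functions

$$g_a(\xi)=\sum_{|S|\le d}\theta_{a,S}(\xi_S),\qquad a\in\mathcal A,$$

whose coefficients satisfy the following conditions.

1. The vector $(\theta_{a,\emptyset})_a$ conserves $b$. For $S\neq\emptyset$ and every value $s$ of $\xi_S$, the vector $(\theta_{a,S}(s))_a$ conserves $0$.
2. $\theta_{a,S}=0$ if $\tau_i>t(a)$ for some $i\in S$.
3. Every coefficient has absolute value at most $2^dK$.

The coefficient vectors form a polytope $\Theta\subseteq\mathbb R^D$, where $D\le m(N+1)^d$. A rule conserves $b$ in every scenario and uses no announcement before it is made.

**Claim 4.1** *Let $\pi$ be a policy and $0<\rho<1$. There are a nonnegative vector function $x'(\xi)$ and a rule $g$ of order $d$ such that*

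$$E\sum_ar_a\min(x'_a,\Phi_a)\ge\rho R(\pi),\qquad E\sum_ac_ax'_a=C(\pi), \tag{5}$$

*and, for every link $a$, index $i$ and value $s$ of $\xi_i$,*

$$E\big[\,|g_a-x'_a|\;\big|\;\xi_i=s\big]\le2K\rho^{d+1}. \tag{6}$$

**Proof:** Let $x_a(\xi)=E[X_a\mid\xi]$. This vector conserves $b$. Each $x_a$ lies in $[0,K]$ and depends only on the variables announced by period $t(a)$. Define

$$x'_a=U_\rho x_a,\qquad g_a=\sum_{|S|\le d}\rho^{|S|}(x_a)_S .$$

Taking the $S$-component of each conservation equation gives Condition 1. Conditions 2 and 3 follow from the properties of the decomposition. Thus $g$ is a rule. Also $x'\ge0$ and $Ex'_a=EX_a$, which gives the cost equation in (5).

For the revenue, fix $a$ and let $i=i(a)$. Let $U'$ be the noise operator acting on all variables except $\xi_i$, and put $z_a=\min(x_a,\Phi_a)$. Then

$$x'_a=\rho\,U'x_a+(1-\rho)E_iU'x_a\ge\rho\,U'z_a .$$

Since $\Phi_a$ depends only on $\xi_i$, we also have $U'z_a\le\Phi_a$. Hence $\min(x'_a,\Phi_a)\ge\rho\,U'z_a$. The right side has expectation $\rho Ez_a$, and Jensen's inequality gives $Ez_a\ge E\min(X_a,\Phi_a)$. This proves (5).

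For (6), let $i$ be any index and fix $\xi_i=s$. Regard $h=E_ix_a$ and $h'=x_a|_{\xi_i=s}-E_ix_a$ as functions of the remaining variables. Both are bounded by $K$ in absolute value. Separating the sets that contain $i$ from those that do not gives

$$(x'_a-g_a)\big|_{\xi_i=s}=\sum_{i\notin S,\ |S|>d}\rho^{|S|}h_S+\sum_{i\notin S,\ |S|\ge d}\rho^{|S|+1}h'_S .$$

By orthogonality, each sum has $L^2$ norm at most $K\rho^{d+1}$. This proves (6). □

To measure the quality of a rule, define for $g\in\mathbb R^{\mathcal A}$

$$F(g,\xi)=\alpha\sum_{a:\,\Phi_a\ge1}r_a\min(g_a,\Phi_a)-\sum_ac_ag_a,\qquad \nu(g)=\sum_ag_a^-,$$

where $g_a^{\pm}=\max(\pm g_a,0)$. Put

$$W_a(\xi)=r_a\mathbf 1\{\Phi_a\ge1\}+|c_a|,\qquad W=\sum_aW_a,\qquad \overline W=EW .$$

Then

$$|F(g,\xi)-F(g',\xi)|\le\sum_aW_a(\xi)\,|g_a-g'_a| . \tag{7}$$

The value assigned to the rule with coefficients $\theta$ is

$$\Psi(\theta)=E\big[F(g(\xi),\xi)-3W(\xi)\,\nu(g(\xi))\big].$$

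This is a concave function of $\theta$.

**Definition:** The *proportional policy* for a rule $g$ sends each vehicle at node $u$, independently, along the outgoing link $a$ with probability $P_a=g_a^+/f_u$. Here $f_u$ is the sum of $g^+$ over the links leaving $u$. If $f_u=0$, a fixed outgoing link has probability one.

By Condition 2, these probabilities are known when they are needed.

**Claim 4.2** *The proportional policy has expected profit at least $\Psi(\theta)$.*

**Proof:** Fix $\xi$ and write $\nu=\nu(g(\xi))$. Given $\xi$, the vehicles are independent Markov chains. Let $G(v,u)\in[0,1]$ be the probability that such a chain started at $v$ visits $u$. The mean flow on a link $a$ leaving $u$ is

$$\hat x_a=P_a\sum_vb_vG(v,u).$$

Since $g$ conserves $b$, the vector $g^+=g+g^-$ conserves $b+\delta$ for some $\delta$ with $\sum_v|\delta_v|\le2\nu$. Also $g_a^+=f_uP_a$ for every link $a$ leaving $u$, including when $f_u=0$. Therefore

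$$f_u=b_u+\delta_u+\sum_{a=(v,u)}f_vP_a .$$

Solving these equations in topological order gives $f_u=\sum_v(b_v+\delta_v)G(v,u)$. It follows that $|\hat x_a-g_a^+|\le2\nu$, and hence

$$|\hat x_a-g_a|\le3\nu\qquad\text{for every link }a. \tag{8}$$

Suppose that $\Phi_a\ge1$. For the analysis, let each vehicle that crosses $a$ point to one of its $\Phi_a$ loads, uniformly and independently. The number of distinct loads pointed to is at most $\min(X_a,\Phi_a)$. By independence, each load is missed with probability at most $e^{-\hat x_a/\Phi_a}$. Thus

$$E[\min(X_a,\Phi_a)\mid\xi]\ge\Phi_a\big(1-e^{-\hat x_a/\Phi_a}\big)\ge\alpha\min(\hat x_a,\Phi_a).$$

The expected profit given $\xi$ is therefore at least $F(\hat x,\xi)$. By (7) and (8), this is at least $F(g,\xi)-3W\nu$. Take expectations over $\xi$. □

It remains to maximize $\Psi$. Loads may be very rare and very valuable, so the scenarios are sampled in proportion to $W$.

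**Claim 4.3** *Let $0<\eta<1$. In time polynomial in $N$, $D$, $2^d$ and $1/\eta$, one can compute a random $\hat\theta\in\Theta$ with*

$$E\,\Psi(\hat\theta)\ge\max_\Theta\Psi-\tfrac12\eta\overline W .$$

**Proof:** We may assume that $\overline W>0$. Let $Q$ be the distribution with density $W/\overline W$ relative to that of $\xi$. To sample from $Q$, choose a link $a$ with probability $EW_a/\overline W$. Then draw $\xi_{i(a)}$ from its distribution reweighted by $W_a$, and draw the other variables as usual.

Since $F=0$ wherever $W=0$,

$$\Psi(\theta)=\overline W\,E_QH(\theta,\xi),\qquad\text{where}\quad H(\theta,\xi)=\frac{F(g(\xi),\xi)}{W(\xi)}-3\nu(g(\xi)).$$

For a fixed $\xi$, each coefficient enters at most one $g_a$, with multiplier one. By (7), $H$ is therefore $4$-Lipschitz in the $\ell_1$ norm of $\theta$. As $H(0,\xi)=0$, we have $|H|\le B:=2^{d+2}KD$ on the box of Condition 3.

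That box has a grid $\Gamma$ of at most $(2+32B/\eta)^D$ points such that every point of the box is within $\ell_1$ distance $\eta/64$ of $\Gamma$. Let $\hat H$ be the average of $H$ over $M$ independent samples from $Q$. Hoeffding's lemma bounds the expected largest deviation over $\Gamma$, and the Lipschitz property extends the bound to the box:

$$E\sup_{\theta\in\Theta}|\hat H(\theta)-E_QH(\theta,\xi)|\le\frac\eta8+B\sqrt{\frac{2\ln(2|\Gamma|)}{M}} .$$

This is at most $\eta/4$ for some $M$ polynomial in $B$, $D$ and $1/\eta$.

Let $\hat\theta$ maximize $\hat H$ over $\Theta$. This is a linear program, with auxiliary variables for the minima and negative parts in each sample. Its loss in $E_QH$ is at most twice the displayed supremum, which proves the claim. □

**Theorem 4.1** *Consider any instance of the model of Section 2, and let $0<\epsilon,\eta<1$. In time $N^{O(\epsilon^{-1}\log(N/\eta))}$ one can find a randomized policy whose expected profit is at least*

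$$(1-\epsilon)\,\alpha R(\pi)-C(\pi)-\eta\sum_a\big(r_a\Pr\{\Phi_a\ge1\}+|c_a|\big)$$

*for every policy $\pi$. If the travel costs are zero, expected profit at least $(\alpha-2\epsilon)z^*$ is attained in time $N^{O(\epsilon^{-1}\log(N/\epsilon))}$. The expectations include the random choices of the algorithm.*

**Proof:** Put $\rho=1-\epsilon$ and $d=\lceil\epsilon^{-1}\ln(16mK/\eta)\rceil$. Compute $\hat\theta$ as in Claim 4.3 and use its proportional policy. Since $D\le m(N+1)^d$ and $1/\eta\le e^d$, the running time is $N^{O(d)}$.

Given $\pi$, take $x'$ and $g$ from Claim 4.1, and let $\Delta=\sum_a|g_a-x'_a|$. Since $x'\ge0$, we have $\nu(g)\le\Delta$. By (7),

$$F(g,\xi)-3W\nu(g)\ge F(x',\xi)-4W\Delta .$$

Each $W_a$ depends on a single variable, so (6) gives $E[W\Delta]\le2mK\rho^{d+1}\overline W$. Together with (5), this yields

$$\max_\Theta\Psi\ge\alpha\rho R(\pi)-C(\pi)-8mK\rho^{d+1}\overline W\ge\alpha\rho R(\pi)-C(\pi)-\tfrac12\eta\overline W .$$

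Claims 4.2 and 4.3 now prove the first statement.

Suppose that the costs are zero, and delete the nodes that no vehicle can reach. Sending a vehicle across a fixed link $a$ earns at least $r_a\Pr\{\Phi_a\ge1\}$. Hence $\overline W\le mz^*$. Taking $\eta=\epsilon/m$ and an optimal $\pi$ proves the second statement. □

## 5 Hardness Result

The constant in Theorems 3.1 and 4.1 cannot be raised. We use the following theorem of Feige [8]. Fix $\delta>0$, and let an integer $K$ and a family of subsets of a $q$-element set be given. It is NP-hard to distinguish the case in which some $K$ of the subsets cover all $q$ elements from the case in which any $K$ of them cover at most $(\alpha+\delta)q$.

**Theorem 5.1** *Fix $\epsilon>0$. Consider the instances with two periods and zero travel costs that satisfy (A1)–(A3). If a randomized polynomial-time algorithm attains expected profit at least $(\alpha+\epsilon)z^*$ on all of them, then NP = RP. If a randomized quasi-polynomial-time algorithm does so, then every problem in NP has a randomized quasi-polynomial-time algorithm.*

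**Proof:** Take a covering instance with $\delta=\epsilon/4$. Start $K$ vehicles at a depot in period 1. In period 2, create a node for each subset and a node for each element. Join the depot to every subset, each subset to its elements, and every node of period 2 to the sink.

The link from an element to the sink has one potential load, with probability $p=\delta/q$ and revenue $1/p$. These loads are announced in period 2. There are no other loads, so (A1)–(A3) hold.

The moves of period 1 choose at most $K$ subsets. If these cover $u$ elements, the conditional expected revenue is at most $u$. If they cover all elements, the fleet can serve the load whenever exactly one is present. Thus, in the first of Feige's cases,

$$z^*\ge q(1-p)^{q-1}\ge(1-\delta)q .$$

In that case, the subsets chosen by the algorithm cover at least $(\alpha+\epsilon-\delta)q$ elements in expectation. They therefore cover more than $(\alpha+\delta)q$ elements with probability at least $\epsilon/2$. In the second case this never happens. Repeating the algorithm $O(1/\epsilon)$ times distinguishes the cases with one-sided error. □

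The same instances explain why (1) discounts revenue rather than net profit. Give each link out of the depot the cost $(1+\alpha)q/(2K)$. For small $\delta$, the optimal profit is then positive in the first case and negative in the second. So even the sign of $z^*$ is NP-hard to determine.

## 6 Conclusion

When loads are independent and every link can be crossed empty, a fraction $1-1/e$ of the revenue of any policy can be secured, net of its travel cost, over any horizon. Under (A1)–(A3) this takes one linear program, and a second one bounds the optimum from the other side. In the general model it takes quasi-polynomial time and holds up to the errors stated in Theorem 4.1. In both settings the constant is already forced by the problem of positioning the fleet for a single uncertain period.

Two questions remain open here. We have not shown that the general model admits a constant guarantee in polynomial time. Also, the proof of Theorem 5.1 lets vehicles at different nodes compete for a load. A larger constant may be possible when a load can be taken only by a vehicle that is already at its origin when it is announced.
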